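# A Fourth-Power Law for Chaos in Deep-Predictive-Coding Networks Shown Repeated Stimuli

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks (DPCNs) encode each video frame by minimizing a convex cost with two $L_1$ terms. One penalizes the state and the other penalizes its change since the previous frame. We ask whether the codes eventually repeat when a clip of $T$ frames is played in a loop. They need not, even when inference is exact, every minimizer is unique, and the transition matrix is the identity. We determine how far from orthonormal the dictionary $D$ must be for this to happen. For every $T\ge3$, the critical value of $\|D^\top D-I\|$ lies between $\frac1{24}T^{-1/4}$ and $14T^{-1/4}$. Below this range, the codes converge geometrically to a loop, in every dimension. At order $T^{-1/4}$, a single convolutional stage can be made to iterate any given rectified-linear network. Three states and three frames suffice for chaos, and neither number can be reduced. Random overcomplete dictionaries obey the same law, up to logarithms, over a range of sparsity levels.

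**Index Terms**—Predictive coding, dynamic sparse coding, hysteresis, restricted isometry, chaos

## 1. Introduction

Predictive coding treats perception as inference in a generative model [1]. Deep-predictive-coding networks (DPCNs) apply this idea to video [2]. Each stage of a DPCN finds a sparse state that reconstructs the current frame and differs sparsely from a prediction based on the previous state. The same pair of penalties appears in dynamic compressed sensing [3].

Work on DPCN inference has concentrated on solving the problem for one frame quickly [4], [5]. Sledge and Príncipe [4] attribute unstable representations to slow inference. They also measure progress by the number of presentations needed before a representation stabilizes. For video, this raises a prior question. Suppose that learning has stopped and that every frame is solved exactly. If the same clip is presented again and again, does it eventually receive the same code each time?

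There are reasons to expect so. The temporal term has been credited with shielding the states from the instabilities of sparse coding [2]. When that term is a squared norm, Charles, Balavoine, and Rozell prove tracking bounds under a restricted isometry condition that does not depend on the length of the video [6]. When the sparsity term is dropped, the recursion is a discrete model of dry friction. Periodically loaded models of this kind converge to periodic motions, by theorems of Gubin, Polyak, and Raik [7], Krejčí [8], and Gudoshnikov and Makarenkov [9].

Hysteretic systems that fail to follow a periodic input are also known. Responses with multiplied periods occur in spin glasses [10] and among interacting two-state elements [11]. Those models have many metastable configurations. Chaos occurs when a hysteresis operator is placed in a linear feed-back recursion [12]. We know of no earlier result on this question for the convex DPCN cost, in either direction.

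Here, we show that the answer is governed by the product $\delta^4T$, where $T$ is the clip length and $\delta$ is the isometry constant of the dictionary. If this product is small, the codes settle geometrically. If it is a large constant, they can be chaotic (see Section 3.1). Hence no positive isometry constant is small enough for clips of all lengths. Chaos does not require a specially built dictionary, since it also occurs for random ones (see Section 3.2). We give an explicit example with three states (see Section 4). The proofs are in Appendices A and B.

## 2. Predictive Coding of Repeated Stimuli

We consider the state cost of [4, Definition 2] with the identity as transition matrix. This choice ensures that any instability comes from inference itself. We absorb a factor of one half into the weights. Unmarked norms are Euclidean or spectral.

**Definition 1: State Recursion.** Let $D\in\mathbb R^{p\times n}$ be a dictionary whose columns, the atoms $d_j$, have unit norm. Let $\alpha,\lambda>0$. A *response* to stimuli $y_1,y_2,\ldots$ is a sequence of states, with $\gamma_0$ arbitrary, such that
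$$\gamma_t\in\arg\min_\gamma\ \tfrac12\|y_t-D\gamma\|^2+\alpha\|\gamma-\gamma_{t-1}\|_1+\lambda\|\gamma\|_1 .\tag{1}$$
It is *$k$-sparse* if every $\gamma_t$ has at most $k$ non-zero entries. We write $Q=D^\top D$ and $E=Q-I$. The restricted isometry constants are $\delta_k=\max_{|J|\le k}\|E_{JJ}\|$.

**Definition 2: Entrainment.** A *$T$-frame clip* is a stimulus sequence with $y_{t+T}=y_t$. A response to it *entrains* if $\gamma_t-\gamma_{t-T}\to0$.

For linearly independent atoms, entrainment can fail only if both $L_1$ terms are present. If $\alpha=0$, the recursion has no memory. If the transition term is a squared Euclidean norm, each frame acts as a strict contraction. If $\lambda=0$, each frame projects the state, in the $Q$-norm, onto the polytope $\{\gamma:\|D^\top(y_t-D\gamma)\|_\infty\le\alpha\}$. Cyclic projections onto compact convex sets converge to a cycle [7].

We describe failures of entrainment through the effect of one full presentation.

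**Definition 3: Implementation and Chaos.** Let $X$ be a compact subset of a Euclidean space. A $T$-frame clip *implements* a map $f:X\to X$ if there is an injective affine map $\iota$ with the following property. For each $\xi\in X$ and $\gamma_0=\iota(\xi)$, the minimizers in (1) are unique and $\gamma_T=\iota(f(\xi))$. The clip is *chaotic* if it implements a continuous map of an interval that has a point of least period three.

By the Li–Yorke theorem [13], such a map has points of every least period. It also has uncountably many orbits that approach no periodic orbit. The responses, sampled once per presentation, inherit both properties.

## 3. Entrainment and Chaos

We first treat arbitrary dictionaries (see Section 3.1) and then random ones (see Section 3.2). Every statement holds for all $\alpha,\lambda>0$.

### 3.1 Arbitrary Dictionaries

Our sufficient condition does not involve the dimension, the weights, or the content of the clip.

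**Proposition 1.** Suppose that $\delta_{6k}\le\frac1{24}T^{-1/4}$. Every $k$-sparse response to a $T$-frame clip satisfies
$$\|\gamma_t-\gamma_{t-T}\|\le 2^{1-\lfloor t/T\rfloor}\max_{T\le s<2T}\|\gamma_s-\gamma_{s-T}\|,\qquad t\ge T.$$
It therefore converges geometrically to a $T$-periodic sequence. The same holds for non-negative sparsity weights $\lambda_{t,j}$ that vary with the atom and are $T$-periodic in time.

Taking $k=n$ covers all responses, with $\delta_{6k}=\|E\|$. The limit may depend on $\gamma_0$.

At the same order in $T$, the responses can be arbitrarily complicated. A dictionary is *convolutional* if it is a multi-channel circular convolution.

**Proposition 2.** Let $f=f_L\circ\cdots\circ f_1$, with $L\ge2$, where $f_l(\xi)=(W_l\xi+b_l)_+\in\mathbb R^{n_l}$ and $\|W_l\|\le w$ for some $w>0$. Suppose that $f$ maps a compact set $X\subset\mathbb R_+^{n_L}$ into itself. Let $N\ge4$ be a power of two with $N>64w^2$. There is a square convolutional dictionary, with $2\sum_l n_l$ filters on $N-1$ sites, such that
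$$\|E\|\le(64w^2/N)^{1/4}$$
and, for every $T\ge3LN$, some $T$-frame clip implements $f$. The state $\iota(\xi)$ stores $\epsilon\xi$ at every site, where $\epsilon>0$ is independent of $N$ and $T$.

Rectified-linear networks represent all continuous piecewise-affine maps [14], and their iterates can simulate Turing machines [15]. One nearly orthonormal DPCN stage can thus do the same. The last sentence of the proposition shows that the effect keeps its amplitude as the dictionary approaches an orthonormal one.

Very short clips and very small dictionaries are exceptional.

**Proposition 3.** Let the atoms be linearly independent.

(i) If $T\le2$ or $n\le2$, every response entrains.

(ii) There is a dictionary with $n=3$ and $\|E\|\le1.69$ that has a chaotic $T$-frame clip for every $T\ge3$.

These results combine to give the fourth-power law.

**Proposition 4.** Let $\delta^*(T)$ be the infimum of $\|E\|$ over dictionaries of any size, with linearly independent atoms, for which some response to some $T$-frame clip fails to entrain. Then $\delta^*(1)=\delta^*(2)=\infty$, and
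$$\tfrac1{24}\,T^{-1/4}\le\delta^*(T)\le14\,T^{-1/4}\qquad\text{for all }T\ge3.$$
The upper bound is realized by chaotic clips.

The construction suggests where the exponent comes from. Passing a signal between groups of states shrinks it by a factor of about $\delta$. If the receiving states are written one at a time, however, each can be shown only those senders whose couplings to it have the same sign. Over $T$ frames, this gains a factor of about $\sqrt T$. Selecting the senders requires an intermediate copy, so the total gain is $\delta^2\sqrt T$. Proposition 1 shows that no other arrangement improves the exponent.

### 3.2 Random Dictionaries

The dictionary above is designed together with the clip. For a random dictionary, designing the clip is enough. Here $\delta_k$ is about $\sqrt{k/p}$, so the law predicts a critical length of about $(p/k)^2$.

**Proposition 5.** Let $n\ge p$ atoms be drawn independently and uniformly from the unit sphere in $\mathbb R^p$. There is an absolute constant $C$ such that each statement below holds with probability tending to one as $p\to\infty$. The integers $n,k,T$ may depend on $p$.

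(i) If $T\le(p/k)^2/(C\log^2n)$, every $k$-sparse response to every $T$-frame clip entrains.

(ii) If $C(p^2\log p)^{1/3}\le k\le p/(C\log n)$ and $T\ge C(p/k)^2\log p$, there is a chaotic $T$-frame clip. The responses that implement its interval map are $k$-sparse. One of them starts from $\gamma_0=0$ and has a least period of three presentations.

In the range of (ii), the critical length is thus $(p/k)^2$ up to logarithmic factors. These dictionaries have small isometry constants, so they are well suited to sparse recovery from a single frame.

## 4. Example and Discussions

### 4.1 A Three-State Example

Let $D$ be any $3\times3$ matrix with
$$D^\top D=Q=\begin{pmatrix}1&0.7&0.6\\0.7&1&0.99\\0.6&0.99&1\end{pmatrix}.$$
Put $\epsilon=\min(\alpha,\lambda)/4$. Define three frames by $D^\top y_t=\phi_t+\epsilon Q\bar x_t$, with the following values.

| $t$ | $\phi_t$ | $\bar x_t$ |
|---|---|---|
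| 1 | $(\lambda-\alpha,\ \lambda,\ \lambda+\alpha)$ | $(100,200,200)$ |
| 2 | $(\lambda+\alpha,\ \lambda-\alpha,\ \lambda)$ | $(201,0,200)$ |
| 3 | $(\lambda,\ \lambda+\alpha,\ \lambda-\alpha)$ | $(200,200,100)$ |

This clip implements the skew tent map
$$f(s)=\begin{cases}1+as,&s\le0,\\1-bs,&s\ge0,\end{cases}\qquad a=0.865\ldots,\quad b=2.846\ldots,\tag{2}$$
on $[1-b,1]$ (see Appendix B). At the end of each presentation, the first state equals $\epsilon(200+s)$ for the current value of $s$.

If a response from this interval entrains, its orbit must converge to the only fixed point, $1/(1+b)$. That point is repelling, so the orbit must land on it exactly. Since $f$ is at most two-to-one, only countably many starting points in the interval entrain.

### 4.2 Discussions

**Causes.** In a full DPCN, the causes set the sparsity weights. Proposition 1 applies whenever those weights are fixed or periodic. The constructions also remain valid for every smaller $\epsilon$. When the states are small and the top-down prediction is zero, the cause cost of [4, Definition 3] is minimized at zero. The sparsity weight is then constant. Our chaotic responses are therefore self-consistent trajectories of a full network whose causes and higher stages are silent. We do not determine the threshold when active causes feed back on the states.

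**Scope.** The results concern exact minimizers of the unsmoothed cost. They identify an instability that a faster solver for this cost cannot remove. We do not analyze the smoothed, finite-iteration solver of [4]. Our clips are also designed, so we make no claim about how often natural videos produce chaos.

## 5. Conclusions

We have asked whether a DPCN stage gives a repeated clip a repeated code. It always does when $\delta^4T$ is below an absolute constant. Above a larger constant, it can respond chaotically, although each frame poses a strictly convex problem. The optimal constant remains open, as does the correct logarithmic factor for random dictionaries.

## Appendix A

This appendix proves the entrainment results. We first compare consecutive presentations one state at a time. We then bound the quadratic variation of their difference. Lastly, we apply that bound recursively across time scales.

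For $t\ge T$, put $z_t=\gamma_t-\gamma_{t-T}$ and $h_t=-Ez_t$. Absolute values, maxima, inequalities, and the parts $v_\pm=\max(\pm v,0)$ act entrywise on vectors.

The first step recognizes each state as a generalized play operator. The properties of that operator used here are classical [16].

**Proposition A.1.** Every response to a $T$-frame clip satisfies
$$(z_t)_\pm\le\max\{(z_{t-1})_\pm,(h_t)_\pm\},\qquad t>T,\tag{A.1}$$
$$|z_t|\le\max_{t-T<s\le t}|h_s|,\qquad t\ge2T.\tag{A.2}$$

**Proof:** Put $u_t=D^\top y_t-E\gamma_t$, so that $u_t-u_{t-T}=h_t$ for $t>T$. Since $E$ has zero diagonal, $g=\gamma_{t,j}$ minimizes
$$\tfrac12(g-u)^2+\alpha|g-a|+\lambda|g|,\qquad u=u_{t,j},\quad a=\gamma_{t-1,j}.$$
Hence $g=\operatorname{shrink}_\lambda(u-\alpha\sigma)$, where $\operatorname{shrink}_\lambda$ is soft thresholding, $|\sigma|\le1$, and $\sigma=\operatorname{sign}(g-a)$ if $g\ne a$. It follows that $g=\psi(a,u)$, the projection of $a$ onto the interval
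$$[\operatorname{shrink}_\lambda(u-\alpha),\ \operatorname{shrink}_\lambda(u+\alpha)].$$

The function $\psi$ is non-decreasing in both arguments. It also satisfies $\psi(a+c,u+c)\le\psi(a,u)+c$ for $c\ge0$. Therefore
$$\big(\psi(a,u)-\psi(a',u')\big)_\pm\le\max\{(a-a')_\pm,(u-u')_\pm\}.\tag{A.3}$$
The same $\psi$ is used at times $t$ and $t-T$, including when the weights are periodic. This proves (A.1).

Now fix $j$ and $t\ge2T$. Let $\Psi$ be the composition of the maps $\psi(\cdot,u_{s,j})$ over $t-T<s\le t$. Let $\Psi'$ be the composition over the preceding $T$ frames. A composition of projections onto intervals is a projection onto an interval, possibly a single point. Hence $\Psi'$ fixes its own output $\gamma_{t-T,j}$, and
$$z_{t,j}=\Psi(\gamma_{t-T,j})-\Psi'(\gamma_{t-T,j}).$$
Applying (A.3) $T$ times, starting from equal arguments, gives (A.2). ∎

Bounding the maximum in (A.2) by a sum of squares would give entrainment for $\|E\|<T^{-1/2}$. To reach $T^{-1/4}$, we use the fact that $z_t$ cannot fluctuate freely.

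Write $H_{a,b}=\max_{a<s\le b}|h_s|$ and $\|v\|_{(2k)}=\max_{|S|\le2k}\|v_S\|$.

**Proposition A.2.** Suppose that (A.1) holds for $a<t\le b$ and that $z_b$ is $2k$-sparse. Then
$$\|z_b-z_a\|^2\le2\|z_a\|^2-2\|z_b\|^2+4\|H_{a,b}\|_{(2k)}^2 .$$

**Proof:** Fix a coordinate and omit its index. If $z_b=0$ or $|z_b|>H_{a,b}$, then iterating (A.1) shows that $z_b$ lies between $0$ and $z_a$. In that case,
$$(z_b-z_a)^2\le z_a^2-z_b^2\le2(z_a^2-z_b^2).$$
Otherwise $0<|z_b|\le H_{a,b}$, and
$$(z_b-z_a)^2\le2z_a^2+2z_b^2\le2(z_a^2-z_b^2)+4H_{a,b}^2 .$$
The second case occurs for at most $2k$ coordinates. Summing proves the claim. ∎

The next proof uses the dyadic decomposition from the Rademacher–Menshov inequality [17]. Proposition A.2 takes the place of orthogonality. Applying it at every scale avoids the usual logarithmic loss.

**Proof of Proposition 1:** Put $\delta=\delta_{6k}$ and fix $t\ge2T$. Relabel the times $t-T,\ldots,t$ as $0,\ldots,T$. Choose $\ell$ with $T\le2^\ell<2T$. Extend $z$ and $h$ to time $2^\ell$ by repeating their last values, which preserves (A.1). Let $M=\max_s\|z_s\|$ over this window.

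Each $z_s$ is $2k$-sparse, and differences of two are $4k$-sparse. For $|S|\le2k$, we thus have
$$\|(h_s)_S\|\le\delta M,\qquad\|(h_s-h_{s'})_S\|\le\delta\|z_s-z_{s'}\|.\tag{A.4}$$

A *block of level $l$* is an interval $(a,a+2^l]\subset(0,2^\ell]$ with $a$ divisible by $2^l$. Let $U_l$ be the maximum of $\|H_{a,b}\|_{(2k)}$ over blocks $(a,b]$ of level $l$.

Fix such a block and a time $s$ in it. The binary expansion of $b-s$ partitions $(s,b]$ into blocks, with at most one of each level $i<l$. Entrywise, therefore,
$$H_{a,b}\le|h_b|+\sum_{i<l}\Big(\sum_{(a',b']}|h_{b'}-h_{a'}|^2\Big)^{1/2},$$
where the inner sum is over the $2^{l-i}$ blocks of level $i$ inside $(a,b]$. Proposition A.2 telescopes over those blocks and gives
$$\sum_{(a',b']}\|z_{b'}-z_{a'}\|^2\le2M^2+4\cdot2^{l-i}U_i^2 .$$
Take the Euclidean norm of the entrywise bound on a set $S$ with $|S|\le2k$. Using (A.4), we obtain
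$$U_l\le\delta M(1+\sqrt2\,l)+2\delta\sum_{i<l}2^{(l-i)/2}U_i .\tag{A.5}$$

We claim that $U_l\le10\,\delta M2^{l/4}$ for $0\le l\le\ell$. We use the bounds
$$1+\sqrt2\,l\le3.5\cdot2^{l/4},\qquad\sum_{i\ge0}2^{-i/4}<6.3,\qquad\delta2^{l/4}\le\frac{2^{1/4}}{24}<\frac1{20}.$$
If the claim holds at all levels below $l$, then (A.5) gives
$$U_l\le\delta M2^{l/4}\big(3.5+126\,\delta2^{l/4}\big)\le9.8\,\delta M2^{l/4}.$$
This proves the claim by induction. In particular, $U_\ell\le M/2$.

Return to the original time labels. By (A.2) and sparsity, $\|z_t\|\le U_\ell\le M/2$. If the maximum defining $M$ is attained at $t$, then $M=0$. In every case,
$$\|z_t\|\le\tfrac12\max_{t-T\le s<t}\|z_s\|.$$
Induction on $t$ gives the stated estimate. That estimate is summable, so $\gamma_{t+jT}$ converges as $j\to\infty$. ∎

**Proof of Proposition 3(i):** If $n\le2$, then $\|h_s\|_\infty\le\|E\|\,\|z_s\|_\infty$ and $\|E\|<1$. Inequality (A.2) gives geometric decay of $z_t$.

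For the other cases, put $\mathcal E_t(\gamma)=\frac12\|y_t-D\gamma\|^2+\lambda\|\gamma\|_1$. If $T=1$, comparing $\gamma_t$ with $\gamma_{t-1}$ in (1) gives
$$\mathcal E_t(\gamma_t)+\alpha\|z_t\|_1\le\mathcal E_{t-1}(\gamma_{t-1}).$$
Hence $\sum_t\|z_t\|_1<\infty$. If $T=2$, put
$$\Phi_t=\mathcal E_t(\gamma_t)+\mathcal E_{t-1}(\gamma_{t-1})+\alpha\|\gamma_t-\gamma_{t-1}\|_1\ge0 .$$
Compare $\gamma_t$ with $\gamma_{t-2}$ in (1). Strong convexity and $\mathcal E_t=\mathcal E_{t-2}$ give $\Phi_t+\frac12\|Dz_t\|^2\le\Phi_{t-1}$. Hence $Dz_t\to0$, and so $z_t\to0$. ∎

## Appendix B

This appendix constructs the chaotic clips. We first show that a frame can tell each state to rise, hold, fall, or vanish. Each construction is then a list of such instructions.

**Definition B.1: Instruction.** Let $J$ index linearly independent atoms. An *instruction* consists of a vector $c\in\mathbb R^J$ and one of the following modes for each $j\in J$.

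| Mode | Interval $I_j$ | Drive $\phi_j$ |
|---|---|---|
| raise | $[x_j,\infty)$ | $\lambda+\alpha$ |
| hold | $\{x_j\}$ | $\lambda$ |
| lower | $[0,x_j]$ | $\lambda-\alpha$ |
| erase | $\{0\}$ | $-\alpha$ |

It sends $x\in\mathbb R_+^J$ to the minimizer $x'$ of $\frac12v^\top Q_{JJ}v-c^\top v$ over $\prod_jI_j$. Its frame at scale $\epsilon$ is
$$y^\epsilon=D_JQ_{JJ}^{-1}(\phi+\epsilon c).$$

The frame does not depend on $x$. Vectors indexed by $J$ are extended by zero.

**Proposition B.1.** Suppose that

(a) $\epsilon\|c-Q_{JJ}x'\|_\infty\le\min(\alpha,\lambda)$, and

(b) $|d_l^\top(y^\epsilon-\epsilon Dx')|<\alpha+\lambda$ for every $l\notin J$.

If $\gamma_{t-1}=\epsilon x$ and $y_t=y^\epsilon$, then $\epsilon x'$ is the unique minimizer in (1).

**Proof:** Put $r=c-Q_{JJ}x'$. By optimality of $x'$, each $r_j$ lies in the normal cone of $I_j$ at $x_j'$.

Consider $P_j(g)=\alpha|g-\epsilon x_j|+\lambda|g|$. Its slopes on $(-\infty,0)$, $(0,\epsilon x_j)$, and $(\epsilon x_j,\infty)$ are $-\lambda-\alpha$, $\lambda-\alpha$, and $\lambda+\alpha$. In each mode, $P_j(g)-\phi_jg$ is thus constant on $\epsilon I_j$. It grows with slope at least $\min(\alpha,\lambda)$ away from that interval. By (a),
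$$d_j^\top(y^\epsilon-\epsilon Dx')=\phi_j+\epsilon r_j\in\partial P_j(\epsilon x_j').$$
Together with (b), these are the optimality conditions for (1).

All minimizers have the same residual, because the squared norm is strictly convex. The strict inequality in (b) then forces every minimizer to vanish outside $J$. Independence of the atoms in $J$ gives uniqueness. ∎

Consider a finite list of instructions and a bounded set of inputs. Condition (a) holds for all small $\epsilon$. So does (b), provided that each instruction satisfies
$$|d_l^\top y^0|<\alpha+\lambda,\qquad l\notin J.\tag{B.1}$$
This condition is empty when $J$ contains every atom. A list can be lengthened by instructions that hold every state.

Below, states that are not mentioned are held. The entries of $c$ on held or erased states do not affect $x'$. Suppose that a set $S$ is raised from zero while the rest are held. Then
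$$x_S'=\begin{cases}\big(c_S-(Ex)_S\big)_+&\text{if }Q_{SS}=I,\\ Q_{SS}^{-1}\big(c_S-(Ex)_S\big)&\text{if this vector is non-negative.}\end{cases}\tag{B.2}$$

We begin with the example of Section 4.1.

**Proof of Proposition 3(ii):** The leading minors of $Q$ are $1$, $0.51$, and $0.0015$, so $Q$ is positive definite. The largest absolute row sum of $E$ is $1.69$, which bounds $\|E\|$. The adjugate of $Q$ is
$$G=\begin{pmatrix}0.0199&-0.106&0.093\\-0.106&0.64&-0.57\\0.093&-0.57&0.51\end{pmatrix}.$$
Put $g_i=Ge_i/G_{ii}$. If $c=Q\bar x$, state $i$ is held at distance $s$ above its entry in $\bar x$, and the others are unconstrained, then the minimizer is $\bar x+sg_i$. Define
$$\mu=\frac{0.106\cdot0.57}{0.0199\cdot0.64}=4.744\ldots,\qquad a=\frac{0.093}{0.51}\mu,\qquad b=0.6\mu .$$
The map (2) sends $[1-b,1]$ into itself. Start from $x=\bar x_3+sg_1$, with $s$ in this interval. The three frames are instructions with $c=Q\bar x_t$.

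1. The first lowers state 1, holds state 2, and raises state 3. It gives $\bar x_1+s(G_{12}/G_{11})g_2$, whose third entry is $200+\mu s$.
2. The second raises state 1, lowers state 2, and holds state 3. For $s\le0$, it gives $\bar x_2+\mu sg_3$, whose second entry is non-negative. For $s>0$, it gives $\bar x_2+\mu s(-0.6,0,1)$. The gradient there is $\mu s(0,0.57,0.64)$, which confirms that state 2 rests at zero. In both cases, the first entry is $200+f(s)$.
3. The third holds state 1, raises state 2, and lowers state 3. It gives $\bar x_3+f(s)g_1$.

Every entry stays within $11$ of the corresponding entry of $\bar x_t$, so no other interval constraint is active. Since $Qg_i=0.0015\,e_i/G_{ii}$ and $0.64\mu<4$, every residual $c-Qx'$ has entries of magnitude below $4$. Proposition B.1 therefore applies with $\epsilon=\min(\alpha,\lambda)/4$.

Finally, $f$ has the orbit $-1/a\mapsto0\mapsto1\mapsto1-b$, and $1-b<-1/a$. A continuous interval map with $f^3(s)\le s<f(s)<f^2(s)$ at some point has points of every least period [13, Theorem 1]. ∎

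The next two constructions choose which states interact according to the signs of their couplings. This device is related to the divergent schedules of Chazan and Miranker [18] for asynchronous relaxation. Here, the choice has to be made through the stimulus.

**Proof of Proposition 2:**

*Sign matrix.* The sites are the non-zero elements of the field $\mathbb F_N$, which form a cyclic group. Let $\operatorname{Tr}$ be the trace to $\mathbb F_2$, and put
$$K_{ij}=-(-1)^{\operatorname{Tr}(i/j)},\qquad S_i=\{j:K_{ij}=1\}.$$
The matrix $K$ is circulant. It is a submatrix of a Hadamard matrix of order $N$, so $\|K\|\le\sqrt N$. The set $\{1/j:j\in S_i\}$ is an affine hyperplane. For a site $i'\ne i$, the functional $\operatorname{Tr}(i'\,\cdot)$ takes both values equally often on it. Hence
$$|S_i|=N/2,\qquad\sum_{j\in S_i}K_{i'j}=0\quad(i'\ne i).\tag{B.3}$$

Order the sites so that every initial partial sum of every column of $K$ has magnitude at most $4N^{3/4}$. Such an order exists. Under a random order, each partial sum has mean in $[0,1]$. By Hoeffding's inequality for sampling without replacement [19], it deviates from its mean by $3N^{3/4}$ or more with probability at most $2e^{-4.5\sqrt N}$. There are fewer than $N^2$ sums, and $2N^2e^{-4.5\sqrt N}<1$.

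*Dictionary.* For each $l$ modulo $L$, take a storage register $A_l$ and a scratch register $B_l$. Each has $n_l$ states at every site. Put $\eta=\sqrt{2w}\,N^{-1/4}$. The non-zero blocks of $E$ are
$$E[B_l(j),A_{l-1}(j)]=-\frac\eta wW_l,\qquad E[A_l(i),B_l(j)]=-\frac\eta{\sqrt N}K_{ij}I,$$
and their transposes. Each of these two families couples disjoint pairs of registers and has norm at most $\eta$. Thus $\|E\|\le2\eta=(64w^2/N)^{1/4}<1$.

Let $D=(I+E)^{1/2}$. Its columns have unit norm. It commutes with the cyclic shift of sites, so it is convolutional.

*One layer.* Suppose that $A_{l-1}$ contains the layer input $\xi$ at every site and that all other registers are zero. We write $f_l(\xi)$ into the sites $i$ of $A_l$ in the chosen order. Each site takes three instructions.

First, raise $B_l(j)$ for $j\in S_i$, with $c=R\mathbf 1$ on those states. By (B.2), they become the positive parts of
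$$R\mathbf 1+\frac\eta wW_l\xi+\frac\eta{\sqrt N}\Big(\sum_{i'\text{ before }i}K_{i'j}\Big)f_l(\xi).\tag{B.4}$$
The coefficient of $f_l(\xi)$ has magnitude at most $4\sqrt{2w}$. The layer inputs range over a fixed compact set. We can therefore choose $R$, independently of $N$, so that (B.4) is always non-negative.

Second, raise $A_l(i)$ with $c=b_l-\frac12\eta\sqrt N R\mathbf 1$. By (B.2) and (B.3), it becomes the positive part of
$$b_l-\tfrac12\eta\sqrt NR\mathbf 1+\frac\eta{\sqrt N}\cdot\frac N2\Big(R\mathbf 1+\frac\eta wW_l\xi\Big)=b_l+W_l\xi .$$
Here we used $\eta^2\sqrt N=2w$. The contributions of the earlier sites cancel exactly.

Third, erase $B_l$. At the last site, also erase $A_{l-1}$.

Running all $L$ layers takes $3L(N-1)$ instructions. It replaces $\xi$ by $f(\xi)$ at every site of $A_0$ and leaves the other registers at zero.

*Amplitude.* It remains to bound $\|c-Qx'\|_\infty$ independently of $N$. On raised states, each entry of $c-Qx'$ is zero or an entry of $\min(W_l\xi+b_l,0)$. On the other states, choose $c_j=(Qx')_j$ at one reference input in $X$. It suffices to bound the variation of $(Qx')_j=x_j'+(Ex')_j$ over $X$.

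The entries of $x'$ are bounded, by (B.4). Each storage register contains one vector on an initial segment of sites and is zero elsewhere. The partial-sum bound therefore bounds $(Ex')_j$ on scratch rows.

A storage row of $E$ has norm at most $2\eta$ and meets only scratch states. The storage states have total norm $O(\sqrt N)$. By (B.2), the scratch states thus differ from an input-independent vector by $O(\eta\sqrt N)$ in norm. The variation on a storage row is then $O(\eta^2\sqrt N)=O(1)$.

Proposition B.1 now applies with $\epsilon$ independent of $N$ and $T$. ∎

We can now prove the main result.

**Proof of Proposition 4:** Proposition 3(i) handles $T\le2$. Proposition 1, with $k=n$, gives the lower bound. For $3\le T<4608$, Proposition 3(ii) gives $\delta^*(T)\le1.69<14T^{-1/4}$.

For $T\ge4608$, apply Proposition 2 with
$$W_1=(\sqrt2,\ 2)^\top,\quad b_1=(0,-1)^\top,\quad W_2=(\sqrt2,\ -2),\quad b_2=0,\quad w=\sqrt6 .$$
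On $[0,1]$, this network is the tent map $\min(2s,2-2s)$. It has the cycle $\frac27\mapsto\frac47\mapsto\frac67\mapsto\frac27$. Let $N$ be the largest power of two with $6N\le T$. Then $N>T/12\ge384=64w^2$, and $\|E\|\le(4608/T)^{1/4}<9T^{-1/4}$. ∎

Lastly, we treat random dictionaries. We use three standard facts.

- For $n'$ independent uniform unit vectors in $\mathbb R^p$ and $0<\delta<1$, the condition $p\ge C'\delta^{-2}s\log(en'/s)$ implies $\delta_s\le\delta$ with probability at least $1-2e^{-c'\delta^2p}$. The constants are absolute [20, Theorem 5.65].
- For a uniform unit vector $d$ and a fixed unit vector $u$, $\Pr(|d^\top u|\ge\tau)\le2e^{-p\tau^2/2}$.
- Let a class of events have growth function $\Pi$. For $m\ge2/\tau^2$ independent samples, all empirical frequencies are within $\tau$ of their probabilities, except with probability at most $4\Pi(2m)e^{-m\tau^2/8}$ [21].

**Proof of Proposition 5:** Part (i) follows from Proposition 1 and the first fact, with $s=6k$ and $\delta=T^{-1/4}/24$.

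For part (ii), put $m=\lfloor k/2\rfloor$ and $q=\lceil C_1(p/m)^2\log p\rceil$. The absolute constant $C_1$ is fixed below, and $C$ is chosen after it. For large $C$, the hypotheses make $q/m$ as small as we need and give $3q+5\le T$.

Label $q+1$ atoms by $A=\{0,\ldots,q\}$. Let $B$ consist of $m$ other atoms, and put $J=A\cup B$. Then $|J|\le k$.

*Two likely events.* By the first fact, $\|E_{JJ}\|\le1/9$ with probability tending to one.

Let $V$ be the span of the atoms in $A$. For unit vectors $u,v\in V$ with $|u^\top v|\le\frac12$, define
$$S(u,v)=\{j\in B:\ \sqrt p\,d_j^\top u\in[1,2],\ \sqrt p\,d_j^\top v\in[1,2]\}.$$
Condition on $V$. The density of a two-dimensional projection of $\sqrt p\,d_j$ converges locally uniformly to the standard normal density. For large $p$, each $j\in B$ therefore lies in $S(u,v)$ with probability at least $2c_0$, where $c_0>0$ is absolute.

These events are intersections of four half-spaces with normals in $V$. Their growth function satisfies $\Pi(2m)\le(2em/(q+2))^{4(q+2)}$. Since $q/m$ is small, the third fact shows that, with probability tending to one,
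$$|S(u,v)|\ge c_0m\quad\text{for all such }u,v.$$
Assume from now on that both events hold.

*Amplification.* Start from $x=se_0$, with $s\in[0,1]$. We perform rounds $i=1,\ldots,q$. Before round $i$, the state is $x=\bar x+s\omega$, where $\bar x$ and $\omega$ are supported on $\{0,\ldots,i-1\}$ and do not depend on $s$.

Put $v=D\omega$. Then $\|v\|^2\ge\frac89\|\omega\|^2$ and $|d_i^\top v|\le\frac19\|\omega\|\le\frac12\|v\|$. Choose $\sigma\in\{-1,1\}$ with $\sigma d_i^\top v\le0$, and let $S=S(\sigma d_i,v/\|v\|)$.

The round raises $S$, then raises state $i$, and then erases $S$. Use $c_S=RQ_{SS}\mathbf 1$, and take $R$ and then $c_i$ large enough that the raised values are positive for all $s\in[0,1]$. By (B.2), state $i$ is affine in $s$ with slope
$$\omega_i=-d_i^\top v+d_i^\top D_SQ_{SS}^{-1}D_S^\top v .$$
The entries of $\sigma D_S^\top d_i$ and $D_S^\top v/\|v\|$ lie in $[p^{-1/2},2p^{-1/2}]$. Also, $\|Q_{SS}^{-1}-I\|\le\frac18$. Hence
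$$\sigma\omega_i\ge\Big(\frac{|S|}p-\frac18\cdot\frac{4|S|}p\Big)\|v\|\ge\frac{c_0m}{2p}\|v\| .$$
Each round thus multiplies $\|\omega\|^2$ by at least $1+\frac29(c_0m/p)^2$. We fix $C_1$, depending only on $c_0$, so that the final vector $v=D\omega$ satisfies $\|v\|\ge2p$.

*Folding.* Since $\omega_0=1$, we have $|d_0^\top v|\le1+\frac19\|\omega\|\le\frac12\|v\|$. We may therefore pick
$$j_+\in S(d_0,-v/\|v\|),\qquad j_-\in S(d_0,v/\|v\|).$$
Put $\nu_\pm=|d_{j_\pm}^\top v|$ and $\rho_\pm=\nu_\pm\,d_0^\top d_{j_\pm}$. Then $\rho_\pm\ge\|v\|/p\ge2$ and $\nu_+\le2\nu_-$. Let $\theta=1/(1+\rho_-)$.

Raise $j_+$, choosing its offset so that $x_{j_+}=\nu_+(s-\theta)_+$. Then raise $j_-$, choosing its offset so that
$$x_{j_-}=\big(\nu_-(\theta-s)-Q_{j_-j_+}x_{j_+}\big)_+=\nu_-(\theta-s)_+ .$$
The last equality holds because $|Q_{j_-j_+}|\,\nu_+<\nu_-$. Next, erase $A$. Then raise state $0$ with offset one. Finally, erase $j_+$ and $j_-$. These five instructions leave $x=f(s)e_0$, where
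$$f(s)=\big(1-\rho_+(s-\theta)_+-\rho_-(\theta-s)_+\big)_+ .$$
This map is continuous, sends $[0,1]$ into itself, and has the cycle $0\mapsto\theta\mapsto1\mapsto0$.

*Remaining atoms.* We have used $3q+5$ instructions, and we repeat one holding instruction to reach length $T$. It remains to check (B.1). There are at most $n$ distinct frames $y^0$, and they depend only on $D_J$. Each satisfies
$$\|y^0\|^2=\phi^\top Q_{JJ}^{-1}\phi\le\tfrac98(\alpha+\lambda)^2k .$$
The atoms outside $J$ are independent of these frames. By the second fact, (B.1) fails for some atom and frame with probability at most $2n^2e^{-4p/(9k)}$. This tends to zero, since $k\le p/(C\log n)$.

For small $\epsilon$, Proposition B.1 shows that the clip implements $f$ with $\iota(s)=\epsilon se_0$. All of these responses are supported on $J$, so they are $k$-sparse. The one with $s=0$ starts from zero and has a least period of three presentations. ∎
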